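# A Short Proof of a Truncation Bound for the Superposed Gamma Process

Claude

*Autonomous unpublished manuscript*

**Abstract** The superposed gamma process is a completely random measure made of $\eta$ independent gamma processes. Arbel and Prünster stated a bound in probability for the mass that is lost when only its $M$ largest jumps are kept. We prove a bound of the same form, for all parameter values, by one application of Markov's inequality to a sum over the jumps. It implies the published bound, with the same constants and for every total mass, truncation level and confidence level, whenever $(1+\frac12+\cdots+\frac1\eta)(\eta!)^{1/\eta}\le 2e^2\eta$. This condition covers all integers $\eta\le 10^{17}$. It cannot be removed: for every integer $\eta$ that violates it, the published bound is false for some values of the other parameters.

**Keywords** Bayesian Nonparametrics · Campbell's formula · Completely random measures · Ferguson and Klass algorithm · Superposed gamma process · Truncation error

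## 1 Introduction

Many priors of Bayesian Nonparametrics are built from completely random measures (CRMs). These typically have infinitely many jumps, of which a simulation can produce only a finite number $M$. The algorithm of Ferguson and Klass [6] produces the $M$ largest, and one would like to know how much mass $T_M$ is left out.

Brix [3] bounded $T_M$ in probability for the generalized gamma process. Arbel and Prünster adapted his method to the stable-beta process [1] and to the superposed gamma process [2]. Other measures of the error, for general series representations, are studied in [4, 9], and posterior sampling under this truncation is developed in [12].

Our subject is the main result of [2], its Proposition 1. For the superposed gamma process with total mass parameter $a>0$ and integer parameter $\eta\ge1$, it asserts that for every $\epsilon\in(0,1)$

$$
\mathbb P\big(T_M\le t_M^\epsilon\big)\ge 1-\epsilon,\qquad t_M^\epsilon=\frac{C}{(\eta!)^{1/\eta}}\,e^{1-M/C},\qquad C=\frac{2ea\eta}{\epsilon}. \tag{1}
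$$

The argument in [2], the only one we know of, treats the discarded jumps one at a time. It takes a union bound over infinitely many gamma quantiles, bounds these quantiles from below, inverts an estimate for a sum of exponential integrals, and sums the resulting series.

The proof given here needs none of these steps. If $T_M\ge M/\lambda$, then the sum of $1-e^{-\lambda J_i}$ over *all* the jumps $J_i$ is at least $M$. This sum ignores the ordering of the jumps, so its mean is explicit, and Markov's inequality applies.

The sum itself is familiar. It is the mean number of occupied boxes in the Poissonized occupancy scheme, and Gnedin, Hansen and Pitman [7, Sect. 3] bound it from above by $M+\lambda T_M$ using the same split into head and tail. We need a bound from below. The same function of the jumps underlies the size-biased representation of [10], whose truncation is analysed in [9]. Comparing a tail sum with a regularized count at scale $T_M/M$ is an idea also found in the ridge leverage scores of Cohen, Musco and Musco [5].

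One qualification is necessary: (1) is false for extremely large $\eta$, so no proof can cover it exactly as printed. We prove it for precisely those integers $\eta$ for which it is true for all $a$, $M$ and $\epsilon$, and these include every $\eta\le10^{17}$. After fixing notation in Sect. 2, we give the proof in Sect. 3.1, in the form of a bound valid for every $\eta$. Section 3.2, on which that proof does not depend, determines the range of validity of (1).

## 2 Completely Random Measures and Their Truncation

### 2.1 Superposed Gamma Process

Consider a homogeneous CRM $\tilde\mu=\sum_{i\ge1}J_i\delta_{Z_i}$, whose jumps are the points of a Poisson process on $(0,\infty)$ with intensity $a\rho(\mathrm dv)$. The *superposed gamma process* of Regazzini, Lijoi and Prünster [11] corresponds to

$$
\rho(\mathrm dv)=\frac{1-e^{-\eta v}}{e^{v}-1}\,\frac{\mathrm dv}{v}=\sum_{k=1}^{\eta}\frac{e^{-kv}}{v}\,\mathrm dv .
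$$

As in the bound (1), $\eta$ is a positive integer, except in the remark that closes Sect. 3.1. We write

$$
H_\eta=\sum_{k=1}^\eta\frac1k,\qquad r_\eta=\frac{(\eta!)^{1/\eta}}{\eta}\,H_\eta .
$$

The only property of Poisson processes needed for the bound is Campbell's formula [8, Sect. 3.2]: for measurable $f\ge0$,

$$
\mathbb E\sum_{i\geq 1} f(J_i)=a\int_0^\infty f(v)\,\rho(\mathrm dv).
$$

It gives $\mathbb E\sum_iJ_i=aH_\eta$. Since $\int_0^\infty(e^{-kv}-e^{-(k+\lambda)v})\,\mathrm dv/v=\log(1+\lambda/k)$, it also gives

$$
\mathbb E\sum_{i\ge1}\big(1-e^{-\lambda J_i}\big)=a\sum_{k=1}^\eta\log\Big(1+\frac\lambda k\Big),\qquad\lambda>0. \tag{2}
$$

### 2.2 Ferguson and Klass Truncation

Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process and let $N(v)=a\rho([v,\infty))$. The Ferguson and Klass algorithm sets $J_i=N^{-1}(\xi_i)$, which lists the points of the Poisson process of Sect. 2.1 in the order $J_1>J_2>\cdots$. Stopping after $M\ge0$ jumps leaves the truncation error

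$$
T_M=\sum_{i>M}J_i .
$$

Only the ordering of the jumps is used below.

## 3 Bounding the Truncation Error

### 3.1 A Bound in Probability

**Proposition 1** *For all $a>0$, all integers $\eta\ge1$ and $M\ge0$, and all $\epsilon\in(0,1)$,*

$$
\mathbb P\big(T_M\le s_M^\epsilon\big)\ge1-\epsilon,\qquad\text{where}\quad s_M^\epsilon=\frac{aH_\eta}{\epsilon}\,\exp\Big(-\frac{\epsilon M}{2a\eta}\Big).
$$

*If $r_\eta\le2e^2$, then $s_M^\epsilon\le t_M^\epsilon$, and hence (1) holds.*

*Proof* For $M=0$ the bound is Markov's inequality. Let $M\ge1$ and $\lambda>0$. For $i\le M$ we have $1-e^{-\lambda J_i}\ge1-e^{-\lambda J_M}$. For $i>M$ we have $1-e^{-\lambda J_i}\ge\lambda J_ie^{-\lambda J_i}\ge\lambda J_ie^{-\lambda J_M}$. Summing,

$$
\sum_{i\ge1}\big(1-e^{-\lambda J_i}\big)\ \ge\ M+e^{-\lambda J_M}(\lambda T_M-M).
$$

So the sum is at least $M$ whenever $T_M\ge M/\lambda$. By Markov's inequality, (2) and the concavity of the logarithm,

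$$
\mathbb P\Big(T_M\ge\frac M\lambda\Big)\le\frac aM\sum_{k=1}^\eta\log\Big(1+\frac\lambda k\Big)\le\frac{a\eta}M\log\Big(1+\frac{\lambda H_\eta}\eta\Big). \tag{3}
$$

Take $\lambda=M/s_M^\epsilon$ and put $y=\epsilon M/(a\eta)$. Then $\lambda H_\eta/\eta=ye^{y/2}\le e^y-1$, because $y\le2\sinh(y/2)$. The right side of (3) is therefore at most $a\eta y/M=\epsilon$. The last assertion follows from the identity

$$
\frac{s_M^\epsilon}{t_M^\epsilon}=\frac{r_\eta}{2e^2}\,e^{-(e-1)M/C}. \tag{4}
$$

$\square$

*Remark* The exponent in $s_M^\epsilon$ is $e$ times the one in $t_M^\epsilon$. For the gamma process, where $\eta=r_\eta=1$, the constant in front is also smaller by a factor $2e^2\approx14.8$.

*Remark* Non-integer $\eta$ is not covered in [2], but Proposition 1 extends to all real $\eta>0$. Put $h(v)=(1-e^{-\eta v})/(e^v-1)$, so that $0\le h\le\eta$, and read $H_\eta=\int_0^\infty h(v)\,\mathrm dv$ and $\eta!=\Gamma(\eta+1)$. If $M\ge1$ and $T_M\ge t>0$, the same split of the jumps gives

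$$
\sum_{i\ge1}\frac{J_i}{t+MJ_i}\ge\frac{MJ_M+T_M}{t+MJ_M}\ge1 .
$$

Hence

$$
\mathbb P(T_M\ge t)\le a\int_0^\infty\frac{h(v)\,\mathrm dv}{t+Mv}\le a\eta\int_0^{H_\eta/\eta}\frac{\mathrm dv}{t+Mv}=\frac{a\eta}M\log\Big(1+\frac{MH_\eta}{\eta t}\Big).
$$

The second inequality holds because $1/(t+Mv)$ is decreasing, while $h-\eta\mathbf 1_{[0,H_\eta/\eta]}$ has integral zero, is nonpositive up to $H_\eta/\eta$ and is nonnegative afterwards. With $t=M/\lambda$ this is the final bound in (3), and the rest of the proof is unchanged.

### 3.2 Range of Validity

The argument in [2] uses the estimate $\int_u^\infty v^{-1}e^{-v}\,\mathrm dv\le1-\log u$. This fails for $u\ge e$, where the right side is not positive. The next result shows how much of the statement is affected.

**Proposition 2** *Let $\eta$ be a positive integer.*

1. *The bound (1) holds for all $a>0$, $M\ge1$ and $\epsilon\in(0,1)$ if and only if $r_\eta\le2e^2$.*
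2. *The condition $r_\eta\le2e^2$ holds for $\eta\le10^{17}$ and fails for $\eta\ge3\cdot10^{17}$.*
3. *For every $\eta$, the bound (1) holds whenever $M\ge C/4$.*

*Proof* Write $g=(\eta!)^{1/\eta}$. We use the standard estimates

$$
\eta/e\le g\le\eta,\qquad g\le\frac{\eta}{e}\,(e\sqrt\eta)^{1/\eta},\qquad\log\eta<H_\eta\le1+\log\eta .
$$

*Part 1.* Sufficiency is contained in Proposition 1. For necessity, recall that the total mass $T_0$ has mean $aH_\eta$ and variance $a\sum_{k\le\eta}k^{-2}\le2a$, being a sum of independent gamma variables with shape $a$ and rates $1,\dots,\eta$. Campbell's formula gives $\mathbb E\sum_iJ_i^2\le2a$ as well. By the Cauchy–Schwarz inequality, $0\le T_0-T_M\le(M\sum_iJ_i^2)^{1/2}$, and so

$$
\mathbb E\,|T_M-aH_\eta|\le(1+\sqrt M)\sqrt{2a}.
$$

On the other hand, $t_M^\epsilon\le t_0^\epsilon=c\,aH_\eta$ with $c=2e^2/(\epsilon r_\eta)$. If $c<1$, Markov's inequality yields

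$$
\mathbb P\big(T_M\le t_M^\epsilon\big)\le\frac{\sqrt2\,(1+\sqrt M)}{(1-c)H_\eta\sqrt a}. \tag{5}
$$

When $r_\eta>2e^2$, choose $\epsilon\in(2e^2/r_\eta,1)$, so that $c<1$, and fix any $M$. The right side of (5) tends to $0$ as $a\to\infty$, so (1) fails for large $a$.

*Part 2.* For $\eta\le10^5$ we have $r_\eta\le H_\eta<13<2e^2$. For $10^5<\eta\le10^{17}$ we have $(e\sqrt\eta)^{1/\eta}<1.0001$ and $H_\eta<40.15$, so $er_\eta<40.16<2e^3$. For $\eta\ge3\cdot10^{17}$ we have $er_\eta\ge H_\eta>40.2>2e^3$.

*Part 3.* Put $x=M/C\ge1/4$ and $\lambda=M/t_M^\epsilon=gxe^{x-1}$. In the middle term of (3), bound each $k+\lambda$ by $\eta+\lambda$. Since $a\eta/M=\epsilon/(2ex)$, this gives

$$
\mathbb P\big(T_M\ge t_M^\epsilon\big)\le\frac{a\eta}M\log\frac{\eta+\lambda}{g}\le\frac{\epsilon}{2ex}\log\big(e+xe^{x-1}\big).
$$

As $x\le e^{x-1}$, we have $(e+xe^{x-1})e^{-2ex}\le e^{1-e/2}+e^{-2}<1$. The logarithm is thus at most $2ex$, which proves (1). $\square$

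*Remark* For an explicit counterexample to (1), take $a=M=1$, $\epsilon=1/2$ and $\eta=10^{40}$. Then $H_\eta>92$ and $cH_\eta\le4e^3<81$. By (5), $\mathbb P(T_1\le t_1^{1/2})\le2\sqrt2/11<0.26$, whereas (1) claims at least $1/2$. The cause is that the mean total mass $aH_\eta$ grows without bound in $\eta$, while $t_M^\epsilon$ never exceeds $2e^3a/\epsilon$. By (4), multiplying $t_M^\epsilon$ by $\max\{1,r_\eta/(2e^2)\}$ makes (1) true for all parameter values.
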